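# THE APPROXIMABILITY OF MULTICOMMODITY FACILITY LOCATION WITH A FIXED NUMBER OF COMMODITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric multicommodity facility location, each client demands one of $k$ commodities, and each facility has its own subadditive cost for the set of commodities it makes. Ravi and Sinha gave a $(\log k+4)$-approximation for this problem. We give a deterministic algorithm with ratio $\ln\ln k-\ln\ln\ln k+O(1)$. Its running time is $3^k$ times a polynomial in the input size. This is polynomial when the costs are listed explicitly, as in Ravi and Sinha's subadditive model, and also for linear costs when $k$ is at most logarithmic in the input size. For every sufficiently large fixed $k$, we show that it is NP-hard to improve the ratio by more than an additive $\ln\ln\ln\ln k+O(1)$, even for linear costs.

**Key words.** facility location, approximation algorithm, tree embedding, hardness of approximation

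**AMS subject classifications.** 68W25, 68Q17, 90B80

## 1. Introduction.

A firm with several products must decide where to build plants and what each plant will make. The two decisions interact, because products made at the same site share costs. The *multicommodity facility location* (MCFL) problem of Ravi and Sinha [24] models this choice. There are $n$ clients and $m$ facilities in a metric space, and each client demands one of $k$ commodities. The cost of a facility depends on the set of commodities it makes. The goal is to minimize the facility costs plus the distances from the clients to their suppliers.

The case $k=1$ is uncapacitated facility location. Its hardness threshold of about 1.463, due to Guha and Khuller [11], has recently been matched by algorithms; see Hajiaghayi, Mahdian, and Mirrokni [13]. For several commodities, Shmoys, Swamy, and Levi [26] and Svitkina and Tardos [27] obtained constant ratios by restricting the cost functions and the way they vary between facilities. Fleischer et al. [10] obtained logarithmic ratios for nonmetric distances.

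When the facilities have unrelated cost functions, the benchmark is the ratio $\log k+4$ of [24], where we read the logarithm as natural. It is proved there in two models. For *linear* costs, consisting of a fixed charge and a charge per commodity, the running time is polynomial in $n$, $m$, and $k$ [24, Theorem 2.5]. For general *subadditive* costs it is polynomial in $n$, $m$, and $2^k$ [24, Theorem 3.2]. We know of no earlier ratio $o(\log k)$ in either model, even for fixed $k$.

Both algorithms reduce MCFL to set cover with sets of size at most $k$. The harmonic bound for that problem has been improved slightly by Gupta, Lee, and Li [12]. However, Trevisan [28] showed that it is NP-hard to approximate within $\ln k-O(\ln\ln k)$ even for fixed $k$, so a better set-cover subroutine cannot change the leading term.

Ravi and Sinha also prove an $\Omega(\log k)$ hardness bound for MCFL, but their reduction uses a separate commodity for every element of a set-cover instance. It therefore says nothing about fixed $k$, or about running times polynomial in $2^k$. We show that in these settings the correct order is $\log\log k$.

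The closest work in method is that of Abbasi et al. [1]. They give an $O(\log\log n)$-approximation when all facilities share one submodular cost function of the clients served, and Elmachtoub, Natura, and Neuwohner [8] show that this is optimal in the value-oracle model. From [1] we take the idea of paying a doubly logarithmic factor in facility cost to offset the logarithmic stretch of a tree embedding. The usual embedding has stretch depending on the number of points. Our main task is to replace that number by $k$.

**1.1. Our results and paper outline.** Let $N$ denote the input size. In section 2 we give a deterministic algorithm for metric MCFL with subadditive costs that runs in time $3^kN^{O(1)}$ and has ratio
$$\ln\ln k-\ln\ln\ln k+O(1)$$
(Theorem 2.10). Explicit cost tables have $N\ge 2^k$, so this improves the ratio of [24, Theorem 3.2] exponentially while remaining polynomial. It does the same for [24, Theorem 2.5] when $k=O(\log N)$. Clients may demand arbitrary quantities.

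For linear costs and unrestricted $k$, no polynomial-time algorithm has ratio $(1-\varepsilon)\ln k$ for a fixed $\varepsilon>0$ unless P = NP, by [24, Theorem 4.1] and [7]. In section 3 we observe that two of our lemmas give the ratio $\max\{3,\ln k+2.1\}$ in polynomial time in both models. This improves on $\log k+4$ for every $k$. We have not optimized the constants of section 2, and the bound of section 3 is the smaller one for $k$ up to about $10^6$.

In section 4 we prove that, for every sufficiently large fixed $k$, MCFL with linear costs is NP-hard to approximate within
$$\ln\ln k-\ln\ln\ln k-\ln\ln\ln\ln k-O(1)$$
(Theorem 4.2). Thus, if P ≠ NP, the best polynomial-time ratio for fixed $k$ is $\ln\ln k-(1+o(1))\ln\ln\ln k$ in both models.

## 2. Multicommodity facility location with subadditive costs.

**2.1. Model.** We are given clients $D$, facilities $F$, and commodities $S$, of sizes $n$, $m$, and $k$. There is a metric $c$ on $D\cup F$, in which distinct points may be at distance zero. (Metric distances given only on $D\times F$ are extended by shortest paths.) Client $j$ demands $w_j>0$ units of commodity $d_j$, and $D_s=\{j:d_j=s\}$. The model of [24] has $w_j=1$. All finite data are rational.

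Facility $i$ pays $f_i(\tau)\in[0,\infty]$ to make the *configuration* $\tau\subseteq S$. We require $f_i(\emptyset)=0$ and $f_i(\tau\cup\tau')\le f_i(\tau)+f_i(\tau')$. Either the costs are listed in tables, or they are linear and given by their coefficients: $f_i(\tau)=f_i^0+\sum_{s\in\tau}f_i^s$ for $\tau\ne\emptyset$, with all coefficients nonnegative. We may assume that $f_i$ is monotone, since replacing $f_i(\tau)$ by $\min_{\tau'\supseteq\tau}f_i(\tau')$ preserves subadditivity and gives an equivalent problem.

A *plan* $\sigma$ gives each facility $i$ a configuration $\sigma_i$. Put
$$c_j(\sigma)=\min\{c_{ij}:d_j\in\sigma_i\},\qquad f(\sigma)=\sum_{i\in F}f_i(\sigma_i),\qquad C(\sigma)=\sum_{j\in D}w_jc_j(\sigma),$$
where $\min\emptyset=\infty$. The cost of $\sigma$ is $f(\sigma)+C(\sigma)$. A *solution* is a plan of finite cost, and we assume that one exists.

Throughout the analysis, $\sigma^*$ is an arbitrary solution. We write $f^*=f(\sigma^*)$, $C^*=C(\sigma^*)$, and $c_j^*=c_j(\sigma^*)$. We let $i_j$ be a facility that serves $j$ in $\sigma^*$ at distance $c_j^*$.

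**2.2. Overview of the algorithm.** We first give each client $j$ a penalty $R_j$ and show that distances above $R_j$ can be truncated. We then find an inner radius $\rho_j$ below which distances can be ignored. When clients are weighted by their penalties, the ball around $j$ grows by only a factor $k^{O(1)}$ between the radii $\rho_j$ and $R_j/10$.

This growth bound lets us replace the metric by a tree while losing a factor $O(\log k)$ in service cost and almost nothing in facility cost. We solve the problem on the tree exactly. A final greedy phase balances the two losses. Figure 2.1 lists the steps.

| | Algorithm Tree-MCFL |
|---|---|
| Given: | An instance with subadditive costs. |
| Returns: | A configuration for each facility. Clients use their nearest suppliers. |
| 1: | Multiply the facility costs by the number $\lambda$ of section 2.9. |
| 2: | Compute penalties and inner radii (sections 2.3 and 2.4). |
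| 3: | Select representatives at each distance scale (section 2.5). |
| 4: | For each tree of section 2.6, find an optimal plan on the tree and repair it. Keep the cheapest solution (section 2.7). |
| 5: | Restore the original costs and augment the solution greedily (section 2.8). |

FIG. 2.1. *Algorithm* **Tree-MCFL**.

Sections 2.3–2.7 apply to any instance, so we ignore the scaling until section 2.9.

**2.3. Penalties.** For a facility $i$ and a commodity $s$ with $D_s\neq\emptyset$, let $r_{is}$ be the largest $r\ge0$ such that
$$\sum_{j\in D_s}w_j(r-c_{ij})_+=f_i(\{s\}), \tag{2.1}$$
where $x_+=\max\{x,0\}$. Set $r_{is}=\infty$ if $f_i(\{s\})=\infty$. The *penalty* of $j\in D_s$ is
$$R_j=\min_{i\in F}\max\{c_{ij},r_{is}\}.$$
The $r_{is}$ are the radii of Mettu and Plaxton [22], and the $R_j$ are the cost shares of Pál and Tardos [23], computed separately for each commodity. The next two lemmas adapt their arguments.

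LEMMA 2.1. *For every commodity $s$, the following hold:*

(i) $|R_j-R_{j'}|\le c_{jj'}$ *for $j,j'\in D_s$;*

(ii) $\sum_{j\in D_s}w_j(R_j-c_{ij})_+\le f_i(\{s\})$ *for $i\in F$.*

*Moreover,* (iii) $\sum_{j\in D}w_jR_j\le kf^*+C^*$.

*Proof.* A minimum of 1-Lipschitz functions is 1-Lipschitz, which gives (i). Since $(R_j-c_{ij})_+\le(r_{is}-c_{ij})_+$, (ii) follows from (2.1). By (ii) and monotonicity,
$$\sum_jw_jR_j\le C^*+\sum_jw_j(R_j-c_j^*)_+\le C^*+\sum_i\sum_{s\in\sigma_i^*}f_i(\{s\})\le C^*+kf^*.\qquad∎$$

Define the *truncated service cost* of a plan by
$$T(\sigma)=\sum_jw_j\min\{c_j(\sigma),R_j\}.$$

LEMMA 2.2. *A plan $\sigma$ with $f(\sigma)<\infty$ can be repaired in polynomial time to a solution of cost at most $f(\sigma)+3T(\sigma)$.*

*Proof.* For each commodity $s$, scan $D_s$ in nondecreasing order of penalty. Suppose that, when $j$ is scanned, no facility within distance $3R_j$ of $j$ makes $s$. We then call $j$ a *trigger* and add $s$ at a facility $i$ attaining the minimum that defines $R_j$.

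Let $P_j=\{j'\in D_s:c_{ij'}<r_{is}\}$, and charge $w_{j'}(r_{is}-c_{ij'})$ to each $j'\in P_j$. By subadditivity and (2.1), these charges pay for the addition. Every $j'\in P_j$ satisfies $c_{ij'}<R_j$ and $c_{jj'}<2R_j$.

The sets $P_j$ are disjoint. Indeed, if $j_1$ precedes $j_2$ and $P_{j_1}$ meets $P_{j_2}$, then the facility chosen for $j_1$ is within $2R_{j_2}+R_{j_1}\le3R_{j_2}$ of $j_2$, so $j_2$ cannot be a trigger.

Consider $j'\in P_j$. Its charge and its final service cost total at most $w_{j'}r_{is}\le w_{j'}R_j$. Since $j$ is a trigger, $c_{j'}(\sigma)\ge3R_j-c_{jj'}\ge R_j$. We also have $3R_{j'}\ge R_j$. This is clear unless $j'$ precedes $j$. In that case $j'$ has a supplier within $3R_{j'}$ when $j$ is scanned, so $3R_j<2R_j+3R_{j'}$. Hence $j'$ pays at most $3w_{j'}\min\{c_{j'}(\sigma),R_{j'}\}$ in all.

A client $j'$ in none of the sets $P_j$ is not charged, and its final distance is at most $\min\{c_{j'}(\sigma),3R_{j'}\}$. Summing over the clients proves the lemma. ∎

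**2.4. Inner radii.** Only the clients in $D^+=\{j:R_j>0\}$ contribute to $T$. Define the *mass* of $X\subseteq D$ to be $\mu(X)=\sum_{j\in X}w_jR_j$. Let $B(x,r)=\{j\in D:c_{xj}\le r\}$; this ball includes clients of all commodities.

Fix an integer $a\ge4$, to be chosen in section 2.7, and put $q=a^2$. The *inner radius* $\rho_j$ of $j\in D^+$ is the smallest $r\ge R_j/q$ such that
$$\mu(B(j,R_j/10))\le q\,\mu(B(j,r)). \tag{2.2}$$
Thus $R_j/q\le\rho_j\le R_j/10$. The next lemma is the step that uses the bound on the number of commodities to control the geometry.

LEMMA 2.3. $\displaystyle\sum_{j\in D^+}w_j\rho_j\le2C^*+\frac{k^2}{a}(f^*+C^*)$.

*Proof.* For $j\in D^+$ let $\nu_j=\mu(B(j,R_j/4)\cap D_{d_j})$, which is positive. Call $j$ *crowded* if $\mu(B(j,R_j/10))>a\nu_j$. Call it *thin* if $c_j^*\le R_j/4$ and $\mu(B(j,2c_j^*))<\nu_j/a$.

*Crowded clients.* Fix $x\in D$ and $s\in S$, and let $X=\{j\in D_s\cap D^+:c_{xj}\le R_j/10\}$. For $j,j'\in X$, Lemma 2.1(i) gives
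$$c_{jj'}\le(R_j+R_{j'})/10\le(2R_j+c_{jj'})/10,$$
so $c_{jj'}\le2R_j/9\le R_j/4$. Hence $\nu_j\ge\mu(X)$ for all $j\in X$, and $\sum_{j\in X}w_jR_j/\nu_j\le1$. Multiplying by $w_xR_x$ and summing over $x$ and $s$ gives
$$\sum_{j\in D^+}w_jR_j\,\frac{\mu(B(j,R_j/10))}{\nu_j}\le k\mu(D).$$
The crowded clients therefore have mass at most $k\mu(D)/a$.

*Thin clients.* Fix a facility $i$ that equals $i_j$ for some thin client $j$, and take such a $j$ farthest from $i$. Then $B(j,2c_j^*)$ contains all thin clients assigned to $i$, so their mass is less than $\nu_j/a$.

Every client $j'$ counted in $\nu_j$ has $c_{ij'}\le R_j/2$ and $R_{j'}\ge3R_j/4$, and hence $R_{j'}-c_{ij'}\ge R_{j'}/3$. By Lemma 2.1(ii),
$$\nu_j\le3f_i(\{d_j\})\le3f_i(\sigma_i^*).$$
Summing over $i$, the thin clients have mass at most $3f^*/a$.

*Other clients.* Let $j$ be neither crowded nor thin. If $c_j^*>R_j/4$, then $\rho_j\le c_j^*$. Otherwise $\mu(B(j,R_j/10))\le a\nu_j\le q\,\mu(B(j,2c_j^*))$, so $\rho_j\le\max\{2c_j^*,R_j/q\}$.

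Using $\rho_j\le R_j/10$ for crowded and thin clients, we obtain
$$\sum_{j\in D^+}w_j\rho_j\le2C^*+\frac{\mu(D)}{a^2}+\frac{k\mu(D)+3f^*}{10a}.$$
The lemma follows from $\mu(D)\le k(f^*+C^*)$ and $a\ge4$. ∎

**2.5. Representatives at each scale.** The *levels* of $j\in D^+$ form the possibly empty interval
$$\Lambda_j=\{\ell\in\mathbb Z:\rho_j\le2^\ell\le R_j/160\}.$$
It has at most $\log_2q$ members. Let $\Lambda=\bigcup_j\Lambda_j$. For $\ell\in\Lambda_j$ define the *growth rate*
$$\chi_\ell(j)=\frac{\mu(B(j,2^{\ell+4}))}{\mu(B(j,2^\ell))}.$$
By (2.2), $1\le\chi_\ell(j)\le q$. The product of $\chi_\ell(j)$ over the levels of $\Lambda_j$ in one residue class modulo 4 telescopes, so it too is at most $q$. Consequently,
$$\sum_{\ell\in\Lambda_j}\ln(2\chi_\ell(j))\le5\ln q. \tag{2.3}$$

For each $\ell\in\Lambda$, scan the clients $j$ with $\ell\in\Lambda_j$ in nondecreasing order of $\chi_\ell(j)$. Make $j$ a *representative* of level $\ell$ if its distance from every earlier representative of that level exceeds $2\cdot2^\ell$. At each representative $u$, place $\lfloor q/\chi_\ell(u)\rfloor$ *tokens* of level $\ell$. Selecting centers in order of growth rate is an idea of Abraham, Bartal, and Neiman [2], who also studied embeddings whose distortion depends only on local quantities [3].

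PROPOSITION 2.4. (i) *At most $q$ tokens of level $\ell$ lie within distance $5\cdot2^\ell$ of any point $x$.*

(ii) *If $\ell\in\Lambda_j$, then at least $q/(2\chi_\ell(j))$ tokens of level $\ell$ lie within distance $2\cdot2^\ell$ of $j$.*

*Proof.* For the representatives $u$ within $5\cdot2^\ell$ of $x$, the balls $B(u,2^\ell)$ are disjoint subsets of $B(x,6\cdot2^\ell)$. That ball lies inside each $B(u,2^{\ell+4})$. Thus $\sum_u1/\chi_\ell(u)\le1$, proving (i).

For (ii), some representative $u$ within $2\cdot2^\ell$ of $j$, possibly $j$ itself, has $\chi_\ell(u)\le\chi_\ell(j)$. Now use $\lfloor y\rfloor\ge y/2$ for $y\ge1$. ∎

**2.6. Interpretation as a problem on a tree.** We partition each level by the method of Calinescu, Karloff, and Rabani [5], and sum over levels as Fakcharoenphol, Rao, and Talwar [9] do. To keep the sample space small, we order the tokens by a hash function of bounded independence, following Indyk [15].

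Take a prime $p$ with $nq<p\le2nq$, and number the tokens of each level by distinct elements of $\mathbb Z_p=\{0,\dots,p-1\}$. Let $\psi$ be a uniformly random polynomial of degree at most 4 over $\mathbb Z_p$. Order the tokens of each level by the value of $\psi$, breaking ties by number. For any set $X$ of tokens of one level and any $z\in X$,
$$\Pr[z\text{ is first in }X]\le10/|X|. \tag{2.4}$$

To see this, assume $b=|X|-1\ge1$ and condition on $\psi(z)=v$. The number $Y$ of other tokens of $X$ with value below $v$ is a sum of 4-wise independent indicators with mean $y=bv/p$. Hence $\mathbb E(Y-y)^4\le y+3y^2$, and $\Pr[Y=0]\le\min\{1,4/y^2\}$. This bound is nonincreasing in $y$ and has integral 4 over $y>0$. Its average over $v$ is therefore at most $1/p+4/b\le10/(b+1)$.

Independently of $\psi$, choose $\beta$ uniformly from $[3,4]$. For $\ell\in\Lambda$, the *$\ell$-label* of a point $x\in D\cup F$ is the first token of level $\ell$ within distance $\beta2^\ell$ of $x$. If there is no such token, the label is $\bot$.

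LEMMA 2.5. *Let $i\in F$, $j\in D^+$, and $\ell\in\Lambda$. The probability that $i$ and $j$ have different $\ell$-labels is at most $20\,c_{ij}2^{-\ell}\ln q$. If $\ell\in\Lambda_j$, it is at most $10\,c_{ij}2^{-\ell}\ln(2\chi_\ell(j))$.*

*Proof.* Both bounds exceed 1 if $c_{ij}>2^\ell$, so assume $c_{ij}\le2^\ell$. Let $z_1,\dots,z_b$ be the tokens of level $\ell$ within $4\cdot2^\ell$ of the set $\{i,j\}$, sorted by their distances $g_1\le\dots\le g_b$ to that set. Proposition 2.4(i) gives $b\le q$.

Suppose that the labels differ, and let $z_r$ be the first token, in the random order, within $\beta2^\ell$ of $\{i,j\}$. It is within that distance of exactly one of the two points. Hence
$$g_r\le\beta2^\ell<g_r+c_{ij},$$
and $z_r$ is first in $\{z_1,\dots,z_r\}$. For a given $r$ these two events are independent, and by (2.4) both occur with probability at most $10\,c_{ij}2^{-\ell}/r$. The first bound follows from $\sum_{r\le q}1/r\le2\ln q$.

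The displayed inequality also forces $g_r>2\cdot2^\ell$. If $\ell\in\Lambda_j$, Proposition 2.4(ii) therefore excludes the first $r_0$ indices, for some integer $r_0\ge q/(2\chi_\ell(j))$. The second bound follows from $\sum_{r_0<r\le q}1/r\le\ln(q/r_0)$. ∎

Two points belong to the same *cluster of level $\ell$* if their $\ell'$-labels agree for all $\ell'\in\Lambda$ with $\ell'\ge\ell$. Here $\bot$ is treated like any other label. The clusters are nested, and so they form a tree once a root is added.

A plan $\sigma$ *misses* $j$ at level $\ell$ if no facility in the level-$\ell$ cluster of $j$ makes $d_j$. The *tree cost* of $j\in D^+$ is
$$t_j(\sigma)=\sum_{\ell\in\Lambda_j}2^\ell\cdot\mathbf 1[\sigma\text{ misses }j\text{ at level }\ell].$$

LEMMA 2.6. *For every $j\in D^+$, the following hold:*

(i) $\min\{c_j(\sigma),R_j\}\le320\,(t_j(\sigma)+\rho_j)$ *for every plan $\sigma$ and every $(\psi,\beta)$;*

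(ii) $\mathbb E\,t_j(\sigma^*)\le140\,c_j^*\ln q$.

*Proof.* If $\Lambda_j$ is empty, then $R_j/160<2\rho_j$ and $t_j=0$, so both claims hold. Otherwise let $\ell_0$ and $\ell_1$ be its least and greatest members. Then $2^{\ell_0}<2\rho_j$ and $2^{\ell_1}>R_j/320$.

We first prove (i). If $\sigma$ misses $j$ at level $\ell_1$, then $R_j<320\,t_j(\sigma)$. If not, let $\ell$ be the least level of $\Lambda_j$ at which $j$ is not missed. By Proposition 2.4(ii), the $\ell$-label of $j$ is a token. Some facility making $d_j$ has the same label, so $c_j(\sigma)\le8\cdot2^\ell$. If $\ell=\ell_0$, this is at most $16\rho_j$. If $\ell>\ell_0$, then $j$ is missed at level $\ell-1$, and it is at most $16\,t_j(\sigma)$.

For (ii), let $I_\ell$ indicate that $j$ and $i_j$ have different $\ell$-labels. If $\sigma^*$ misses $j$ at some level, then $I_\ell=1$ at that level or a higher one. Therefore
$$t_j(\sigma^*)\le\sum_{\ell\in\Lambda_j}2^{\ell+1}I_\ell+2^{\ell_1+1}\sum_{\ell\in\Lambda,\ \ell>\ell_1}I_\ell.$$
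By Lemma 2.5 and (2.3), the first term has expectation at most $100\,c_j^*\ln q$. The second has expectation at most $40\,c_j^*\ln q\sum_{\ell>\ell_1}2^{\ell_1-\ell}=40\,c_j^*\ln q$. ∎

**2.7. Solving the tree problem.** A subtree affects the rest of the tree only through the set of commodities made inside it. This allows a dynamic program.

LEMMA 2.7. *Given $(\psi,\beta)$, a plan minimizing $f(\sigma)+960\sum_{j\in D^+}w_jt_j(\sigma)$ can be found in time $3^k(Nq)^{O(1)}$.*

*Proof.* Attach each facility as a leaf below its lowest cluster, or below the root if $\Lambda=\emptyset$. For a cluster $K$ of level $\ell$ put
$$\pi_K(s)=960\cdot2^\ell\sum_{j\in K\cap D_s\cap D^+:\ \ell\in\Lambda_j}w_j,$$
and put $\pi_K=0$ at the root. The objective is the facility cost plus a charge $\pi_K(s)$ for each inner node $K$ and each commodity $s$ not made below $K$.

Let $V_K(\tau)$ be the least total of facility costs and charges in the subtree of $K$, subject to every commodity of $\tau$ being made there. At a leaf $i$ we have $V_i=f_i$, by monotonicity. At an inner node $K$ with children $K_1,\dots,K_r$, where possibly $r=0$, set $W_0(\emptyset)=0$ and $W_0(\tau)=\infty$ for $\tau\ne\emptyset$. Then compute
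$$W_b(\tau)=\min_{\tau'\subseteq\tau}\{W_{b-1}(\tau\setminus\tau')+V_{K_b}(\tau')\}\qquad(1\le b\le r),$$
$$V_K(\tau)=\min_{\tau'\supseteq\tau}\Big\{W_r(\tau')+\sum_{s\notin\tau'}\pi_K(s)\Big\}.$$

Each term of the last minimum is at least the cost of some admissible choice of configurations. Conversely, given an optimal choice, take $\tau'$ to be the set actually made below $K$, and assign each of its members to one child that makes it. This shows that the recurrence is exact.

Each table takes $O(3^k)$ operations, and the tree has polynomial size since $|\Lambda|\le n\log_2q$. The optimum is the value at the root for $\tau=\emptyset$. ∎

THEOREM 2.8. *For $0<\varepsilon\le1$, let $a=\lceil960k^2/\varepsilon\rceil$. In deterministic time $3^k(N/\varepsilon)^{O(1)}$ one can find a solution whose cost, for every solution $\sigma^*$, is at most*
$$(1+\varepsilon)f^*+(270000\ln a)\,C^*.$$

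*Proof.* There are $p^5$ choices of $\psi$. For fixed $\psi$, the labels change only when $\beta$ reaches a value $c_{ux}2^{-\ell}$, where $u$ is a representative of level $\ell$ and $x\in D\cup F$. We can therefore enumerate all possible trees. For each one we apply Lemma 2.7 and then Lemma 2.2, and we keep the cheapest result.

By Lemma 2.6(ii), some tree has $\sum_jw_jt_j(\sigma^*)\le280\,C^*\ln a$. Let $\sigma$ be the optimal plan for this tree. By Lemmas 2.2, 2.6(i), and 2.3, its repair costs at most
$$\begin{aligned}
f(\sigma)+3T(\sigma)&\le f(\sigma)+960\sum_{j\in D^+}w_j(t_j(\sigma)+\rho_j)\\
&\le f^*+960\sum_{j\in D^+}w_j(t_j(\sigma^*)+\rho_j)\\
&\le f^*+268800\,C^*\ln a+1920\,C^*+\varepsilon(f^*+C^*).
\end{aligned}$$
The stated bound follows because $\ln a>6$. ∎

**2.8. Greedy augmentation.** We now trade service cost for facility cost. The method is greedy augmentation with cost scaling, developed for one commodity by Guha and Khuller [11], Charikar and Guha [6], and Mahdian, Ye, and Zhang [21]. We state it in a form that also serves section 3.

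Let $G$ be either $C$ or $T$, and let $\theta\ge1$. The *gain* of a pair $(i,\tau)$ is the decrease in $G$ when $\tau$ is added to the current configuration of $i$. Among the pairs of positive gain, find one that minimizes the ratio of $f_i(\tau)$ to the gain. If this ratio is less than $\theta$, perform the addition and repeat. Otherwise, or if no pair has positive gain, stop. Each addition installs a new commodity at some facility, so there are at most $mk$ additions.

LEMMA 2.9. *Suppose that the procedure starts from a plan $\sigma^0$ with $f(\sigma^0)+G(\sigma^0)<\infty$ and ends with $\sigma$. For every $\lambda\ge1$,*
$$f(\sigma)+\theta G(\sigma)\le f(\sigma^0)+\frac{G(\sigma^0)-C^*}{\lambda}+f^*\ln(\theta\lambda)+\theta C^*.$$

*Proof.* Let $x$ be the current value of $G-C^*$. Adding $\sigma^*_{i_j}$ at $i_j$ brings the term of client $j$ in $G$ down to at most $w_jc_j^*$. Hence the gains of the pairs $(i,\sigma_i^*)$ sum to at least $x$, while their costs sum to $f^*$.

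Fix $\varphi>f^*$, and define the differentiable concave function
$$\Psi(x)=\begin{cases}\theta x&\text{if }x\le\varphi/\theta,\\ \varphi+\varphi\ln(\theta x/\varphi)&\text{otherwise.}\end{cases}$$
The ratio of a performed addition is less than $\theta$, and it is at most $\varphi/x$ when $x>0$. It is thus at most $\Psi'(x)$. By concavity and subadditivity, the facility cost plus $\Psi(x)$ never increases.

At termination, every pair costs at least $\theta$ times its gain. So $\theta x\le f^*$ and $\Psi(x)=\theta x$. For the initial value $x_0$, the tangent to $\Psi$ at $\lambda\varphi$ gives $\Psi(x_0)\le\varphi\ln(\theta\lambda)+x_0/\lambda$. Combine these facts and let $\varphi$ decrease to $f^*$. ∎

**2.9. The approximation ratio.** Set
$$L=270000\ln(960k^2),\qquad\lambda=\lceil2L/\ln L\rceil.$$
Steps 2–4 of Figure 2.1 apply Theorem 2.8, with $\varepsilon=1$, to the costs $\lambda f_i$. Step 5 uses $G=C$ and $\theta=1$, and finds each best pair by enumeration.

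THEOREM 2.10. *For metric MCFL with subadditive costs, Algorithm Tree-MCFL is deterministic, runs in time $3^kN^{O(1)}$, and has approximation ratio at most $\ln L-\ln\ln L+3$. As $k\to\infty$, this is*
$$\ln\ln k-\ln\ln\ln k+O(1).$$

*Proof.* Let $\sigma^*$ be optimal. By Theorem 2.8, the solution $\sigma^0$ of step 4 satisfies
$$\lambda f(\sigma^0)+C(\sigma^0)\le2\lambda f^*+LC^*.$$
Dividing by $\lambda$ and applying Lemma 2.9, we find that the final solution costs at most
$$(2+\ln\lambda)f^*+(1+L/\lambda)C^*.$$
Since $\lambda\ge2L/\ln L\ge\sqrt L$, we have $L/\lambda\le\frac12\ln L\le\ln\lambda$. The ratio is therefore at most $2+\ln\lambda$. Finally, $\lambda\le eL/\ln L$ and $L=\Theta(\ln k)$. Each greedy step examines $m2^k$ pairs, so the running time is as stated. ∎

## 3. Running time polynomial in the input size for every k.

With linear costs and many commodities, the factor $3^k$ is not polynomial in the input size. In that case we omit the tree. Start from the empty plan, run greedy augmentation with $G=T$ and $\theta=3$, and repair the result by Lemma 2.2.

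THEOREM 3.1. *For metric MCFL with linear costs, or with subadditive costs listed explicitly, this algorithm runs in time $N^{O(1)}$ and returns a solution of cost at most $(1+\ln(3k))f^*+3C^*$. Its ratio is at most $\max\{3,\ln k+2.1\}$.*

*Proof.* By Lemma 2.1(iii), the empty plan has $T-C^*\le kf^*$. Lemma 2.9 with $\lambda=k$, followed by Lemma 2.2, gives the cost bound.

With explicit costs, the best pair is found by enumeration. With linear costs, fix $i$ and let $g_s$ be the gain of $(i,\{s\})$. The gain of $(i,\tau)$ is then $\sum_{s\in\tau}g_s$.

Suppose that the best ratio at $i$ is $\kappa<\infty$. The set $\{s:g_s>0,\ f_i^s\le\kappa g_s\}$ is nonempty and minimizes $f_i^0+\sum_{s\in\tau}(f_i^s-\kappa g_s)$ over $\tau$, so it attains the ratio $\kappa$. It therefore suffices to sort the commodities of positive gain by $f_i^s/g_s$ and try each prefix. ∎

## 4. Hardness for a fixed number of commodities.

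**4.1. Label cover.** An instance of *label cover* consists of a bipartite graph $(U,V,E)$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following standard consequence of the PCP theorem [4] and parallel repetition [25], applied to the regular 3SAT instances of Feige [16, section 2].

THEOREM 4.1. *There is an integer $b\ge1$ such that, for every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish label cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction. This holds for graphs that are regular on each side, with degrees and label set sizes at most $\delta^{-b}$.*

We build a set system from label cover in the manner of Lund and Yannakakis [20] and Feige [16]. As in [11], a solution must balance the cost of the sets it opens against the distance traveled by uncovered elements. To keep $k$ fixed, we place the set system in the metric of the label cover graph and reuse a commodity only at vertices that are far apart.

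**4.2. The reduction.** Notation in the rest of this section is independent of sections 2.3–2.9. Fix an integer $g\ge5$, and let $h$ be a power of two with $g\le h<2g$. Put
$$t=2h^3,\qquad\delta=\frac1{2h^3t^2},\qquad M=\delta^{-b},\qquad\gamma=\lceil ge^g\rceil.$$
Take an instance from Theorem 4.1 with this $\delta$.

Let $Q$ be a power of two with $\max\{h,|\Sigma_V|\}\le Q\le2M$, and regard $\Sigma_V$ as a subset of $\mathbb F_Q$. Compose each polynomial of degree less than $t$ with a fixed $(Q/h)$-to-one map from $\mathbb F_Q$ to $\{1,\dots,h\}$. This gives an indexed family $Z$ of $Q^t$ maps $\Sigma_V\to\{1,\dots,h\}$. For a uniform $z\in Z$, the values at any $t$ or fewer distinct labels are independent and uniform.

A *test* is a vertex $v\in V$ together with a sequence of edges $e_r=(u_r,v)$, $r=1,\dots,h$, with repetitions allowed. The MCFL instance is as follows.

*Clients and facilities.* For each test and each $z\in Z$, place a client of unit demand at $v$. Let $n$ be the number of clients. For each $u\in U$ and $\alpha\in\Sigma_U$, place a facility $(u,\alpha)$ at $u$. This facility *covers* the client $(v,e_1,\dots,e_h,z)$ if, for some $r$,
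$$u_r=u\quad\text{and}\quad z(\pi_{e_r}(\alpha))=r.$$

*Distances.* Points whose vertices are at graph distance $x$ are at distance $\min\{x,\gamma\}/(gn)$. This is a metric.

*Commodities.* Color $V$ greedily with at most $M^{\gamma+1}$ colors, so that distinct vertices at graph distance at most $\gamma$ have different colors. The commodity of a client consists of the color of $v$, the positions of $e_1,\dots,e_h$ in the edge list of $v$, and the index of $z$. Distinct clients with the same commodity are then at graph distance at least $\gamma+1$. The number of commodities is at most $k_g=M^{\gamma+1+h}(2M)^t$. Since $M=g^{O(1)}$,
$$\ln k_g=O(ge^g\ln g). \tag{4.1}$$

*Costs.* Every facility has fixed cost $1/|U|$. Its incremental cost is zero for the commodities of the clients it covers, and $g$ for all other commodities.

For fixed $g$, the construction takes polynomial time.

**4.3. Hardness of approximation.**

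THEOREM 4.2. *There are absolute constants $A$ and $k_0$ such that, for every fixed $k\ge k_0$, metric MCFL with $k$ commodities, linear costs, and unit demands is NP-hard to approximate within*
$$\ln\ln k-\ln\ln\ln k-\ln\ln\ln\ln k-A.$$

*Proof.* Suppose first that a labeling satisfies all edges. At each $u$, open the facility given by the label of $u$, making all its zero-cost commodities. Consider a client $(v,e_1,\dots,e_h,z)$, and let $r$ be the value of $z$ at the label of $v$. The open facility at $u_r$ covers this client. The total cost is thus at most $1+1/g$.

Now suppose that every labeling satisfies at most a $\delta$ fraction of the edges. We show that every solution costs at least $g-3$. Consider a solution of cost less than $g$; it pays no incremental cost. Let $\mathcal L(u)$ be the set of labels $\alpha$ for which $(u,\alpha)$ is open. The facility cost $y<g$ is the average of $|\mathcal L(u)|$ over $U$.

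A client covered by no open facility must be served by a facility that covers another client with the same commodity. That facility is adjacent to the other client's vertex, so it is at graph distance at least $\gamma$ from the uncovered client. If a fraction $\eta$ of the clients is uncovered, the solution therefore costs at least
$$y+\eta\gamma/g\ge y+\eta e^g. \tag{4.2}$$

To bound $\eta$, choose a test uniformly and put $X=\sum_{r=1}^h|\mathcal L(u_r)|$. By regularity, $\mathbb EX=hy$. Call the test *good* if $X\le t$ and the $h$ sets $\pi_{e_r}(\mathcal L(u_r))$ are pairwise disjoint. Markov's inequality gives $\Pr[X>t]\le1/(2h)$.

Fix $r\ne r'$. Let $\xi$ be the probability that $\mathcal L(u_r)$ and $\mathcal L(u_{r'})$ both have size at most $t$ and their projections intersect. Consider the following random labeling:

- Each $u$ takes a uniform label from $\mathcal L(u)$.
- Independently, each $v$ chooses a uniform edge $e'=(u',v)$ and takes the image under $\pi_{e'}$ of a fresh uniform label from $\mathcal L(u')$.

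An arbitrary label is used whenever the list is empty. The expected fraction of satisfied edges is at least $\xi/t^2$, so $\xi\le t^2\delta$. By a union bound, the probability $\kappa$ that the test is good satisfies
$$\kappa\ge1-\frac1{2h}-h^2t^2\delta=1-\frac1h.$$

A client is uncovered exactly when, for every $r$, the map $z$ avoids the value $r$ on $\pi_{e_r}(\mathcal L(u_r))$. For a good test, this forbids one value at each of at most $X\le t$ distinct labels. The uncovered fraction of the clients of that test is thus at least $(1-1/h)^X\ge e^{-X/(h-1)}$.

Since $\mathbb E[X\mid\text{good}]\le hy/\kappa$, Jensen's inequality gives
$$\eta\ge\kappa\exp\Big(-\frac{hy}{\kappa(h-1)}\Big)\ge\frac12\exp\Big(-y\Big(\frac h{h-1}\Big)^2\Big)\ge e^{-y-4}.$$
The last step uses $(h/(h-1))^2\le1+3/h$ for $h\ge5$, and $y<h$. By (4.2) and $e^x\ge1+x$, the solution costs at least
$$y+e^{g-y-4}\ge g-3.$$

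Because $(g-4)(1+1/g)<g-3$, a $(g-4)$-approximation distinguishes the two cases. Given a large $k$, take
$$g=\lfloor\ln\ln k-\ln\ln\ln k-\ln\ln\ln\ln k-A'\rfloor.$$
Then $ge^g\ln g\le e^{-A'}\ln k$. By (4.1), $k_g\le k$ when $A'$ is a sufficiently large absolute constant. Add commodities that no client demands to reach exactly $k$, and set $A=A'+5$. ∎

## 5. Conclusion.

For a fixed number $k$ of commodities, and assuming P ≠ NP, the approximation threshold of metric MCFL is $\ln\ln k-(1+o(1))\ln\ln\ln k$ for both linear and subadditive costs. The algorithm attaining it needs time $3^k$ times a polynomial.

An additive gap of $\ln\ln\ln\ln k+O(1)$ remains between our bounds. They also say little about small $k$, and the threshold for $k=2$ would be worth determining. Subadditivity enters only in the repair and augmentation steps; we do not know what ratio is possible without it.

## REFERENCES

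[1] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat, and A. Tinguely, *An O(log log n)-approximation for submodular facility location*, in Proceedings of ICALP, 2024; arXiv:2211.05474.

[2] I. Abraham, Y. Bartal, and O. Neiman, *Advances in metric embedding theory*, Adv. Math., 228 (2011), pp. 3026–3126.

[3] I. Abraham, Y. Bartal, and O. Neiman, *Local embeddings of metric spaces*, in Proceedings of STOC, 2007.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[5] G. Calinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2005), pp. 358–372.

[6] M. Charikar and S. Guha, *Improved combinatorial algorithms for facility location problems*, SIAM J. Comput., 34 (2005), pp. 803–824.

[7] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proceedings of STOC, 2014.

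[8] A. N. Elmachtoub, B. Natura, and M. Neuwohner, *Settling the approximability of submodular facility location*, arXiv:2610.18828, 2026.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci., 69 (2004), pp. 485–497.

[10] R. Fleischer, J. Li, S. Tian, and H. Zhu, *Non-metric multicommodity and multilevel facility location*, in Proceedings of AAIM, 2006.

[11] S. Guha and S. Khuller, *Greedy strikes back: Improved facility location algorithms*, J. Algorithms, 31 (1999), pp. 228–248.

[12] A. Gupta, E. Lee, and J. Li, *A local search-based approach for set covering*, arXiv:2211.04444, 2022.

[13] M. Hajiaghayi, M. Mahdian, and V. Mirrokni, *Metric facility location at the approximation threshold*, arXiv:2611.35229, 2026.

[15] P. Indyk, *A small approximately min-wise independent family of hash functions*, J. Algorithms, 38 (2001), pp. 84–90.

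[16] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[20] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM, 41 (1994), pp. 960–981.

[21] M. Mahdian, Y. Ye, and J. Zhang, *Approximation algorithms for metric facility location problems*, SIAM J. Comput., 36 (2006), pp. 411–432.

[22] R. R. Mettu and C. G. Plaxton, *The online median problem*, SIAM J. Comput., 32 (2003), pp. 816–832.

[23] M. Pál and É. Tardos, *Group strategyproof mechanisms via primal-dual algorithms*, in Proceedings of FOCS, 2003.

[24] R. Ravi and A. Sinha, *Approximation algorithms for multicommodity facility location problems*, SIAM J. Discrete Math., 24 (2010), pp. 538–551.

[25] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[26] D. B. Shmoys, C. Swamy, and R. Levi, *Facility location with service installation costs*, in Proceedings of SODA, 2004, pp. 1088–1097.

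[27] Z. Svitkina and É. Tardos, *Facility location with hierarchical facility costs*, in Proceedings of SODA, 2006, pp. 153–161.

[28] L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, in Proceedings of STOC, 2001.
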